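# Separators of the Attention Graph Determine the Adversarial Generalization of Vision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker of a Vision Transformer (ViT) perturbs all patches at once, and attention couples these perturbations. We determine the statistical cost of this coupling for ViTs of fixed width and depth with trainable position embeddings, under the exact $\ell_\infty$ adversarial loss. For every attention mask $G$ of bounded degree, the worst-case generalization gap on $n$ examples is $(1+\epsilon\,\mathsf s_G(n))/\sqrt n$ up to logarithmic factors. Here $\epsilon$ is the attack budget, and $\mathsf s_G(n)$ measures how hard it is to cut $G$ into small pieces. Without an attack, every mask has rate $n^{-1/2}$. Under attack, the rate on long sequences stays $n^{-1/2}$ for windows on images and slows to $n^{-1/3}$ for windows on videos. On expander masks, uniform convergence needs a sample size nearly linear in the sequence length. We also prove that full attention keeps the rate $n^{-1/2}$ at every length. The lower bound turns the attacker into the prover of a probabilistically checkable proof.

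## 1 Introduction

A ViT splits its input into $m$ patches, adds a learned position embedding to each, and mixes them by self-attention [Dosovitskiy *et al.*, 2021]. When $m$ is large, attention is often restricted to a sparse mask. Common choices are local windows [Hassani *et al.*, 2023] and local edges combined with random or expander edges [Zaheer *et al.*, 2020; Shirzad *et al.*, 2023].

Jiang *et al.* [2026] studied how ViTs generalize when every patch is attacked. They identified the interaction of the patch perturbations as the main obstacle, and avoided it with a surrogate loss. Their bounds grow polynomially in $m$. In their experiments the adversarial gap grows with $m$ and shrinks when keys are dropped, and they propose sparse attention as a safeguard. Clean generalization, in contrast, can be independent of $m$ [Trauger and Tewari, 2024].

This leaves two questions. Does the interaction of perturbations really force a dependence on sequence length? If so, which attention patterns avoid it? Upper bounds on a surrogate cannot settle either question. Parameter counting does not settle them either: the position embeddings contain $md$ parameters, so it gives $\sqrt{m/n}$ for every mask.

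We answer both questions for the exact adversarial loss. Our contributions are as follows.

- We determine the adversarial generalization rate of **every bounded-degree mask**, up to logarithmic factors, in terms of one graph invariant (Theorem 4.4). This invariant has no effect on the clean rate.
- We show that **dimension two is critical** for window attention. Text and images have rate $n^{-1/2}$, while $D$-dimensional data with $D\ge3$ have rate $n^{-1/D}$ on long sequences. Adding three expander edges per token removes every length-independent polynomial rate (Corollary 5.1).
- We prove a **length-independent bound for full attention** and extend it to masks that mix well (Theorem 4.7). So sparsifying attention cannot improve the rate beyond logarithms, and it can worsen it by nearly $\sqrt m$.

| Reference | Adversarial loss | Trainable positions | Dependence on $m,n$ |
|---|---|---|---|
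| [Edelman *et al.*, 2022; Trauger and Tewari, 2024] | None | No | $\widetilde O(1/\sqrt n)$ |
| [Jiang *et al.*, 2026] | Surrogate | No | $O(\mathrm{poly}(m)/\sqrt n)$ |
| Weight covering [Xiao *et al.*, 2022], applied to our class | Exact | Yes | $\widetilde O(\sqrt{m/n})$ |
| **This paper**, bounded-degree mask | Exact | Yes | $\widetilde\Theta((1+\epsilon\,\mathsf s_G(n))/\sqrt n)$ |
| **This paper**, full attention | Exact | Yes | $\widetilde\Theta(1/\sqrt n)$ |

Table 1: Generalization bounds for Transformers at fixed width, depth and weight bounds. Tildes hide logarithms. The first two rows also control the dependence on width, which we do not optimize.

## 2 Related Work

### 2.1 Adversarial Generalization

Yin *et al.* [2019] showed that an $\ell_\infty$ attack can add a dimension factor to the Rademacher complexity of linear classifiers. That effect comes from a mismatch between the weight norm and the attack norm. Bounds for the exact loss of deep networks cover the weights [Xiao *et al.*, 2022; Xiao *et al.*, 2024] or the perturbation set [Mustafa *et al.*, 2022]. The norms and dimensions in these bounds grow with $m$ in our setting.

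Montasser *et al.* [2019] separated clean from robust uniform convergence for specially constructed classes. Montasser [2026] showed that bagging, an improper method, learns VC classes robustly with sample complexity linear in the VC dimension.

### 2.2 Theoretical Analysis of Transformers

Edelman *et al.* [2022] and Trauger and Tewari [2024] proved clean bounds with logarithmic and no dependence on $m$, respectively. The former note that trainable position embeddings could make the log covering number linear in $m$. He and Xing [2025] bound the clean and adversarial complexity of one-layer Transformers with such embeddings for in-context regression. Fan and Tan [2026] and Zhang *et al.* [2026a] give clean upper bounds in terms of the sparsity level. Zhang *et al.* [2026b] analyze adversarial training of ViTs on a specific data model. To our knowledge, no earlier work relates adversarial generalization to the cut structure of the mask.

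### 2.3 Origins of the Techniques

Our invariant is a quantitative form of hyperfiniteness [Elek, 2007] and is related to the separation profile [Benjamini *et al.*, 2012]. Gluing optimal solutions across separators goes back to Lipton and Tarjan [1980]. Our telescoping sums follow the idea of multilevel Monte Carlo [Giles, 2008]. The analysis of full attention is inspired by the sampling of dense constraint problems [Alon *et al.*, 2003].

Marx [2010] embedded constraint systems in arbitrary graphs through flows, and Weng *et al.* [2018] used the PCP theorem to study robustness verification. Both prove computational hardness. We use these ideas for a statistical lower bound.

## 3 Problem Formulation

**Notations.** Let $[k]=\{1,\dots,k\}$, and assume $m,n\ge2$. A *mask* is an undirected graph $G$ on $[m]$. The set $N[t]$ consists of $t$ and its neighbors. For $|U|\ge2$, the *expansion* of the induced graph $G[U]$ is
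$$\alpha(U)=\min_{S\subset U,\ 0<|S|\le |U|/2}\frac{\#\{\text{edges between }S\text{ and }U\setminus S\}}{|S|}.$$

Positive constants $C,c$ may depend on the width $d$, the depth $L$, the weight bound $B$ and, where one is assumed, the degree bound $\Delta$. They never depend on $m,n,\epsilon$, the margin $\gamma$, or the particular mask. We write $\mathrm{pl}(x)$ for a factor $C\log^{C_0}(2x)\ge1$ with an absolute exponent $C_0$. All of these may change between occurrences.

**Preliminaries.** An input is $\mathbf X=(\mathbf x_1,\dots,\mathbf x_m)\in[-1,1]^{m\times d}$, with label $y\in\{\pm1\}$. The network starts from $\mathbf h_t^0=\mathbf W_E\mathbf x_t+\mathbf p_t$ and computes, for $l\in[L]$,
$$
\begin{aligned}
\mathbf v_t^l&=\mathbf h_t^{l-1}+\mathbf W_V^l\sum_{s\in N[t]}\operatorname{softmax}_{s\in N[t]}\!\big(\langle\mathbf h_t^{l-1},\mathbf W_{QK}^l\mathbf h_s^{l-1}\rangle\big)\,\mathbf h_s^{l-1},\\
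\mathbf h_t^l&=\mathbf v_t^l+\mathbf W_C^l\,\sigma(\mathbf W_F^l\mathbf v_t^l+\mathbf b^l).
\end{aligned}
$$
Here $\sigma$ is the ReLU and all matrices are $d\times d$. The output is
$$f(\mathbf X)=w_0+\frac1m\sum_{t=1}^m\mathbf w^\top\mathbf h_t^L .$$
The position embeddings $\mathbf P=(\mathbf p_t)$ range over $[-1,1]^{m\times d}$. All other parameters, called *shared weights*, have entries in $[-B,B]$ with $B\ge1$. We write $\theta$ for the full parameter vector and $\mathcal F_G$ for the resulting class. Full attention means that $G$ is complete.

For $\epsilon\in[0,1/2]$, let $\mathcal B_\infty^\epsilon(\mathbf X)=\{\widetilde{\mathbf X}:\|\widetilde{\mathbf x}_t-\mathbf x_t\|_\infty\le\epsilon\text{ for all }t\}$. The *adversarial margin* is
$$\widetilde f(\mathbf X,y)=\min_{\widetilde{\mathbf X}\in\mathcal B_\infty^\epsilon(\mathbf X)}y f(\widetilde{\mathbf X}).$$
Fix $\gamma\in(0,1]$ and the ramp loss $\ell_\gamma(v)=\min\{1,\max\{0,1-v/\gamma\}\}$. The exact adversarial loss is $\ell_\gamma(\widetilde f(\mathbf X,y))$. Let $\widetilde R(f)$ be its mean under a distribution $\mathcal D$, and $\widetilde R_n(f)$ its mean on $n$ independent examples. We study the worst-case generalization gap
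$$\mathcal E_n(G,\epsilon)=\sup_{\mathcal D}\ \mathbb E\sup_{f\in\mathcal F_G}\big(\widetilde R(f)-\widetilde R_n(f)\big).$$

**Definition 3.1** (Adversarial Rademacher complexity). *For a sample $S=\{(\mathbf X^i,y^i)\}_{i=1}^n$, a real function $F(\theta,\mathbf X,y)$ and independent uniform signs $\sigma_i$, let*
$$\mathfrak R_S(F)=\mathbb E\sup_\theta\frac1n\sum_{i=1}^n\sigma_iF(\theta,\mathbf X^i,y^i),\qquad \mathfrak R_n(G,\epsilon)=\sup_S\mathfrak R_S(\widetilde f).$$

**Lemma 3.2** ([Bartlett and Mendelson, 2002; Yin *et al.*, 2019]). *We have $\mathcal E_n\le2\mathfrak R_n/\gamma$. With probability at least $1-\delta$, every $f\in\mathcal F_G$ satisfies*
$$\widetilde R(f)-\widetilde R_n(f)\le\mathcal E_n+\sqrt{\log(1/\delta)/(2n)}.$$

**Definition 3.3** (Separation index). *Let $m\,\phi_G(k)$ be the least number of edges whose removal leaves every component of $G$ with at most $k$ vertices. Set*
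$$\mathsf s_G(n)=\max_{k\in[n]}\sqrt k\,\phi_G(k).$$

## 4 Main Results

### 4.1 Adversarial Generalization Analysis for Sparse Attention

We begin with the clean baseline. Although the class has more than $md$ parameters, neither the length nor the mask affects its rate.

**Proposition 4.1.** *For every mask, $\mathfrak R_n(G,0)\le C/\sqrt n$. For every mask and every $\epsilon$, $\mathcal E_n(G,\epsilon)\ge c/\sqrt n$.*

The clean output is an average over tokens, and averaging does not increase Rademacher complexity. The adversarial margin is the minimum of such an average, and it does not split over tokens. To measure the failure, define for $U\subseteq[m]$
$$V_U=\min_{\widetilde{\mathbf X}\in\mathcal B^\epsilon_\infty(\mathbf X)}\ \sum_{t\in U}y\big(w_0+\mathbf w^\top\mathbf h_t^L(\widetilde{\mathbf X})\big).$$
Then $\widetilde f=V_{[m]}/m$.

**Lemma 4.2** (Gluing attacks). *Partition $U$ into $U_1,\dots,U_r$. Let $b$ count the tokens of $U$ whose radius-$L$ ball in $G$ is not contained in their own part. Then*
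$$0\le V_U-\sum_jV_{U_j}\le C\epsilon b.$$

The next lemma works in the other direction. In a region that is hard to cut, the attacker can read any one of almost as many stored bits as there are tokens. The effect on the margin is nearly proportional to the cost of a cut.

**Lemma 4.3** (Shattering). *There is $d_0(\Delta)$ with the following property. Let $G$ have maximum degree at most $\Delta$, and let $d\ge d_0(\Delta)$, $L\ge2$ and $\epsilon>0$. Let $U_1,\dots,U_r$ be disjoint sets with $\max\{2,k\}\le|U_j|\le K$. Put*
$$k'=\Big\lceil\frac{k}{\mathrm{pl}(K)}\Big\rceil,\qquad \tau=\frac{\epsilon}{m\,\mathrm{pl}(K)}\sum_j\alpha(U_j)|U_j|\le1 .$$
*There are inputs $\mathbf X^1,\dots,\mathbf X^{k'}$ and networks $f_z\in\mathcal F_G$, $z\in\{0,1\}^{k'}$, such that*
$$\widetilde f_z(\mathbf X^i,1)=0\ \text{ if }z_i=0,\qquad \widetilde f_z(\mathbf X^i,1)\ge\tau\ \text{ if }z_i=1 .$$
*These networks differ only in $\mathbf P$, have $w_0=0$, and satisfy $f_z(\mathbf X^i)\ge\tau$ for all $z,i$.*

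The bounds obtained from these two lemmas match on every graph.

**Theorem 4.4.** *Let $G$ have maximum degree at most $\Delta$, and let $d\ge d_0(\Delta)$ and $L\ge2$. For all $m,n\ge2$ and $\epsilon\in[0,1/2]$,*
$$\frac1{\mathrm{pl}(m)}\cdot\frac{1+\epsilon\,\mathsf s_G(n)}{\sqrt n}\ \le\ \mathcal E_n(G,\epsilon)\ \le\ \frac2\gamma\,\mathfrak R_n(G,\epsilon)\ \le\ \frac{C\log^{3/2}n}{\gamma}\cdot\frac{1+\epsilon\,\mathsf s_G(n)}{\sqrt n}.$$
*The upper bounds hold for all $d$ and $L$.*

**Remark 4.5.** The proofs are in Appendices A and B. The formula has a simple reading. Pieces with $k$ tokens interact only near the cut edges, so their interaction moves the margin by about $\epsilon\,\phi_G(k)$. Merging them into pieces of size $2k$ involves $O(k)$ parameters at a time. This scale therefore contributes $\epsilon\,\phi_G(k)\sqrt{k/n}$, and the worst scale sets the rate.

**Remark 4.6.** The lower bound holds for each given mask. It uses two blocks, one head, and a width independent of $m$ and $n$. The position embeddings store codewords, and the input selects one of them and describes a verifier. The perturbation supplies a proof that a chosen bit of the message is zero. The network outputs a penalty for each failed test, so the attack succeeds exactly when the claim is true.

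### 4.2 Adversarial Generalization Analysis for Dense Attention

The complete graph has no small cuts, so one might expect full attention to have the worst rate. In fact it has the best rate, up to logarithms.

Let $\mathbf A_G$ be the matrix whose row $t$ is the uniform distribution on $N[t]$. Let $\mathbf J=\mathbf 1\mathbf 1^\top/m$, and let $\lambda_G$ be the spectral norm of $\mathbf A_G-\mathbf J$.

**Theorem 4.7.** *For every mask, with no bound on its degree,*
$$\mathfrak R_n(G,\epsilon)\le C\left(\frac{\log^2n}{\sqrt n}+\lambda_G\min\Big\{1,\sqrt{\frac{m\log n}{n}}\Big\}\right).$$
*In particular, full attention satisfies $c/\sqrt n\le\mathcal E_n\le C\log^2n/(\gamma\sqrt n)$ for every $m$.*

**Remark 4.8.** The proof is in Appendix C. Under full attention with bounded logits, tokens interact only through smooth averages. We show that the optimal attack on $k$ random tokens then predicts the value of the optimal attack on all $m$ tokens to within about $k^{-1/2}$. This is the same error that cutting an image into pieces of size $k$ produces.

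## 5 Consequences for Common Attention Patterns

The corollaries in this section are proved in Appendix D. We regard $\gamma$ as fixed.

### Sequence Length

A *$D$-dimensional window mask* has vertex set $[r]^D$. It contains all nearest-neighbor edges, and all its edges have $\ell_\infty$-length at most a fixed radius. An *expander mask* has bounded degree and $\alpha([m])\ge\alpha_0$ for a fixed $\alpha_0>0$. Constants below may also depend on $D$, the radius and $\alpha_0$.

**Corollary 5.1.** *Under the assumptions of Theorem 4.4, the rates in Table 2 hold. For planar and window masks, the hidden logarithms involve only $n$.*

| Mask | $\mathcal E_n(G,\epsilon)$, up to logarithms | Fixed $\epsilon>0$ and $m\ge n$ |
|---|---|---|
| Planar, or window with $D\le2$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Window with $D\ge3$ | $\big(1+\epsilon\min\{m,n\}^{1/2-1/D}\big)n^{-1/2}$ | $n^{-1/D}$ |
| Expander | $n^{-1/2}+\epsilon\min\{1,\sqrt{m/n}\}$ | $1$ |

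Table 2: Matching upper and lower bounds for sparse attention.

When $m\le n$, an attack of fixed size therefore multiplies the sample complexity by about $1$ for images, $m^{1/3}$ for videos, and $m$ for expanders.

### Robust Overfitting

The lower bound also applies to classification error.

**Corollary 5.2.** *Under the assumptions of Lemma 4.3, let $G$ be an expander mask and $\tau_0=\epsilon/\mathrm{pl}(m)$. There is a distribution with both of the following properties.*

1. *Some $f\in\mathcal F_G$ has adversarial margin at least $\tau_0$ almost surely.*
2. *For every sample of size $n\le m/\mathrm{pl}(m)$, some $f\in\mathcal F_G$ has adversarial margin at least $\tau_0$ on the whole sample, clean test error $0$, and adversarial test error at least $1/2$.*

*For infinitely many $m$, there is a mask of absolutely bounded degree for which the same holds with $\tau_0=c\epsilon$.*

### Sparsity

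Start with a window mask on an image, add the edges of a cubic expander, and then add all remaining edges. For fixed $\epsilon>0$ and $m\le n$, the rate moves from $n^{-1/2}$ to $\sqrt{m/n}$ and back to $n^{-1/2}$. Adversarial generalization is thus not monotone in sparsity.

Suppose instead that each edge of the complete graph is kept with probability $p\ge C\log m/m$. Then $\lambda_G\le C/\sqrt{pm}$ with high probability [Feige and Ofek, 2005], and Theorem 4.7 gives the rate $\widetilde O(1/\sqrt{pn})$. Dropping a constant fraction of the keys preserves the optimal rate.

These results do not contradict the DropKey experiments of Jiang *et al.* [2026], because DropKey resamples its mask during training [Li *et al.*, 2023]. They do show that a better worst-case rate for sparse masks cannot explain its benefit.

## 6 Conclusions

The coupling of patch perturbations has a real statistical cost. For bounded-degree attention, the separation index of the mask determines this cost. Image windows and full attention pay only logarithmic factors, video windows pay a power of the length, and expanders pay the full parameter count.

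The results have three limits. First, they concern rates in $m,n,\epsilon$ for a fixed architecture with mean pooling. The constants and logarithmic factors are large, and those in Theorem 4.7 depend exponentially on the logit bound. Second, the lower bounds concern uniform convergence and worst-case empirical minimizers. They do not show that gradient training finds a bad minimizer, and they do not apply to improper learners. Third, we do not know the sharp rate for general masks of growing degree.

## References

[Alon *et al.*, 2003] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 67, 2003.

[Bartlett and Mendelson, 2002] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

[Ben-Eliezer *et al.*, 2020] O. Ben-Eliezer, E. Fischer, A. Levi, and R. Rothblum. Hard properties with (very) short PCPPs and their applications. *ITCS*, 2020. arXiv:1909.03255.

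[Ben-Sasson and Sudan, 2008] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38, 2008.

[Benjamini *et al.*, 2012] I. Benjamini, O. Schramm, and Á. Timár. On the separation profile of infinite graphs. *Groups Geom. Dyn.*, 6, 2012.

[Chuzhoy, 2012] J. Chuzhoy. Routing in undirected graphs with constant congestion. *STOC*, 2012. arXiv:1107.2554.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

[Dosovitskiy *et al.*, 2021] A. Dosovitskiy et al. An image is worth 16x16 words: Transformers for image recognition at scale. *ICLR*, 2021.

[Edelman *et al.*, 2022] B. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.

[Elek, 2007] G. Elek. The combinatorial cost. *Enseign. Math.*, 53, 2007.

[Fan and Tan, 2026] Z. Fan and Z. Tan. On the trade-off between information loss and generalization in sparse attention. arXiv:2610.04424, 2026.

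[Feige and Ofek, 2005] U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms*, 27, 2005.

[Giles, 2008] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56, 2008.

[Goldreich and Meir, 2007] O. Goldreich and O. Meir. A small gap in the gap amplification of assignment testers. ECCC TR05-046, Comment 3, 2007.

[Hassani *et al.*, 2023] A. Hassani, S. Walton, J. Li, S. Li, and H. Shi. Neighborhood attention transformer. *CVPR*, 2023.

[He and Xing, 2025] W. He and Y. Xing. Impact of positional encoding: Clean and adversarial Rademacher complexity for transformers under in-context regression. arXiv:2512.09275, 2025.

[Jiang *et al.*, 2026] Z. Jiang, C. Cao, H. Li, H. Chen, and R. Lan. Generalization analysis for adversarial vision transformers. 2026.

[Leighton and Rao, 1999] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46, 1999.

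[Leighton *et al.*, 1998] T. Leighton, S. Rao, and A. Srinivasan. Multicommodity flow and circuit switching. *HICSS*, 1998.

[Li *et al.*, 2023] B. Li et al. DropKey for vision transformer. *CVPR*, 2023.

[Lipton and Tarjan, 1980] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9, 1980.

[Marx, 2010] D. Marx. Can you beat treewidth? *Theory Comput.*, 6, 2010.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[Montasser, 2026] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[Montasser *et al.*, 2019] O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[Mustafa *et al.*, 2022] W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. *ICML*, 2022.

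[Papadimitriou and Yannakakis, 1991] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43, 1991.

[Shirzad *et al.*, 2023] H. Shirzad, A. Velingker, B. Venkatachalam, D. Sutherland, and A. Sinop. Exphormer: Sparse transformers for graphs. *ICML*, 2023.

[Spielman, 1996] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 42, 1996.

[Trauger and Tewari, 2024] J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for transformers. *AISTATS*, 2024.

[van der Vaart and Wellner, 1996] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Weng *et al.*, 2018] T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. *ICML*, 2018.

[Xiao *et al.*, 2022] J. Xiao, Y. Fan, R. Sun, and Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966, 2022.

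[Xiao *et al.*, 2024] J. Xiao, R. Sun, Q. Long, and W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

[Yin *et al.*, 2019] D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

[Zaheer *et al.*, 2020] M. Zaheer et al. Big Bird: Transformers for longer sequences. *NeurIPS*, 2020.

[Zhang *et al.*, 2026a] Q. Zhang, B. Chen, Y. Jiang, and S.-T. Xia. Generalization bounds for transformer channel decoders. arXiv:2601.06969, 2026.

[Zhang *et al.*, 2026b] J. Zhang, M. Ding, S. Fu, J. Zhang, and D. Wang. Benign overfitting in adversarial training for vision transformers. arXiv:2604.19724, 2026.

## Appendix A: Upper Bounds for Sparse Attention

### A.1 Basic Estimates

Attention returns a convex combination of states. By induction, all states and logits are bounded by $C$, for every mask and length. The attention output at $t$ is a ratio of coordinates of
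$$\frac1{|N[t]|}\sum_{s\in N[t]}e^{\langle\mathbf h_t,\mathbf W_{QK}\mathbf h_s\rangle}(1,\mathbf h_s),\tag{1}$$
and the denominator is at least $c$. Hence each $\mathbf h^l_t$ is $C$-Lipschitz in $(\theta,\widetilde{\mathbf X})$ for the entrywise maximum norm. It depends only on the shared weights and on the rows of $\mathbf P$ and $\widetilde{\mathbf X}$ within distance $l$ of $t$.

We also use two elementary facts. A minimum over attacks preserves the Lipschitz constant in $\theta$, and $\mathfrak R_S$ is subadditive.

**Lemma A.1.** *Suppose $|F|\le a$, and $F$ depends on at most $p\ge1$ entries of $\theta$ and is $M$-Lipschitz in them. Then*
$$\mathfrak R_S(F)\le3a\sqrt{p\log(2+BM\sqrt n/a)/n}.$$

*Proof.* A grid of at most $(1+BM\sqrt n/a)^p$ parameter vectors approximates $F$ uniformly to within $a/\sqrt n$. Apply Massart's finite class lemma to the grid. ∎

### A.2 Proof of Proposition 4.1

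An entry of $\theta$ has complexity at most $B/\sqrt n$, and an entry of $(\mathbf X,y)$ has complexity zero. By (1), the value $yf(\mathbf X)$ is built from these in $O(L)$ rounds of two operations.

The first operation is an average with fixed weights, which does not increase the largest complexity. The second applies a $C$-Lipschitz function to at most $C$ quantities. By vector contraction [Maurer, 2016], the complexity of the result is at most $C$ times the sum of their complexities. This proves the upper bound.

For the lower bound, let $\widehat p_i$ be the empirical frequencies of $n$ uniform draws from $[k]$, where $2\le k\le n$. The variable $Z=n\widehat p_i-n/k$ has variance $v\ge n/(2k)\ge1/2$, and $\mathbb EZ^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{v/5}$. Therefore
$$\mathbb E\sum_{i=1}^k|\widehat p_i-1/k|\ge c\sqrt{k/n}.\tag{2}$$
Now take one input with a uniformly random label. One of the constant networks $f\equiv\pm1$ has gap $|\widehat p_1-1/2|$, and (2) applies with $k=2$. ∎

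### A.3 Proof of Lemma 4.2

The minimum of a sum is at least the sum of the minima, which gives the first inequality.

For the second, take an optimal attack for each $V_{U_j}$. Define one attack that agrees with the $j$-th on the rows in $U_j$. A token whose ball lies in its own part keeps its contribution. Each of the other $b$ contributions changes by at most $C\epsilon$, because any two attacks differ entrywise by at most $2\epsilon$. ∎

### A.4 Proof of the Upper Bound in Theorem 4.4

We have $|\widetilde f-yf|\le C\epsilon$, so Proposition 4.1 settles the case $\epsilon\le n^{-1/2}$. Assume $\epsilon>n^{-1/2}$. Write $\mathsf s=\mathsf s_G(n)$ and $J=\lfloor\log_2n\rfloor$.

Choose edge sets $E_i^*$ attaining $\phi_G(2^i)$, and put $E_j=\bigcup_{i=j}^JE_i^*$. Then
$$|E_j|\le m\,\mathsf s\sum_{i\ge j}2^{-i/2}\le4m\,\mathsf s\,2^{-j/2}.$$
For $0\le j\le J$, let $\mathcal P_j$ be the partition into components of $G-E_j$. Its parts have size at most $2^j$. Put $\mathcal P_{J+1}=\{[m]\}$. Each partition refines the next.

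For $U\in\mathcal P_{j+1}$, define
$$Y_{j,U}=V_U-\sum_{U'\in\mathcal P_j,\ U'\subseteq U}V_{U'},$$
and let $b_{j,U}$ be the corresponding count in Lemma 4.2. Every counted token lies within distance $L$ of an edge of $E_j$. Since the degree is bounded,
$$\sum_{U\in\mathcal P_{j+1}}b_{j,U}\le Cm\,\mathsf s\,2^{-j/2}.\tag{3}$$
The differences telescope:
$$m\widetilde f=\sum_{t=1}^mV_{\{t\}}+\sum_{j=0}^J\sum_{U\in\mathcal P_{j+1}}Y_{j,U}.$$

Each $V_{\{t\}}$ depends on at most $C$ parameters. By Lemma A.1, the first sum has complexity at most $Cm\sqrt{\log n/n}$.

Let $j<J$. The function $Y_{j,U}$ depends on at most $C2^j$ parameters, is $Cn$-Lipschitz, and is bounded by $C\epsilon b_{j,U}$. It vanishes if $b_{j,U}=0$. Otherwise $\epsilon b_{j,U}\ge n^{-1/2}$, and Lemma A.1 gives
$$\mathfrak R_S(Y_{j,U})\le C\epsilon\,b_{j,U}\sqrt{2^j\log n/n}.$$
By (3), level $j$ contributes at most $Cm\epsilon\,\mathsf s\sqrt{\log n/n}$.

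At the top level, (3) gives $|Y_{J,[m]}|\le Cm\epsilon\,\mathsf s/\sqrt n$ directly. Sum over the levels and divide by $m$. ∎

## Appendix B: Lower Bounds for Sparse Attention

### B.1 Results Used

The *congestion* of a family of paths or flows is the largest load on an edge. We use three published results, with absolute constants.

**(F1) Short proofs of proximity** [Ben-Sasson and Sudan, 2008; Dinur, 2007; Goldreich and Meir, 2007]. Fix $\delta>0$. There is a constant $q$ such that every Boolean circuit of size $T$ has a list of at most $T\,\mathrm{pl}(T)$ tests with the following properties. Each test reads at most $q$ bits of the input and of a proof string. An accepted input has a proof that passes all tests. An input at relative Hamming distance at least $\delta$ from all accepted inputs fails a constant fraction of the tests, whatever the proof.

Lemma 2.9 of Ben-Eliezer *et al.* [2020] states this with a bound on the proof length. The bound on the number of tests follows by sampling tests and taking a union bound over all inputs and proofs.

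**(F2) Uniform flows** [Leighton and Rao, 1999]. Let a graph have $u$ vertices and expansion $\alpha>0$. One can assign a random path to each pair of vertices so that, for independent uniform endpoints, each edge is used with probability at most $C\log(2u)/(\alpha u)$.

**(F3) Constant congestion** [Chuzhoy, 2012, Theorem 1, in the LP form stated after it]. Suppose $r$ vertex pairs can each send one unit of flow with total congestion $\eta\ge1$. Then at least $r/(\eta\,\mathrm{pl}(r))$ of the pairs can be joined by paths with congestion at most $14$.

### B.2 Storing Bits in a Graph

In a *constraint system* on a multigraph, each edge carries a word of free bits. Each vertex $v$ has a stored word $a_v\in\{0,1\}^q$ and a predicate $\psi_v$. The predicate reads $a_v$ and the words on the incident edges. Let $\mathrm{viol}(a,\psi)$ be the least number of failed predicates over all choices of edge words. All word lengths below are absolute constants.

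We say that the graph *stores $k$ bits with gap $g$* if there are stored words $a(z)$ for $z\in\{0,1\}^k$ and predicates $\psi^i$ for $i\in[k]$ such that
$$\mathrm{viol}(a(z),\psi^i)=0\ \text{ if }z_i=0,\qquad \mathrm{viol}(a(z),\psi^i)\ge g\ \text{ if }z_i=1 .$$

**Lemma B.1.** *There is an absolute constant $\Delta_0$ such that the following holds for every $s\ge1$. Some loopless multigraph $H$, with degree at most $\Delta_0$ and $N\in[s,\,s\,\mathrm{pl}(s)]$ vertices, stores $s$ bits with gap $cN$ using one bit per edge.*

*Proof.* Let $\mathrm{Enc}$ be a systematic code with constant rate, constant relative distance and an encoding circuit of linear size [Spielman, 1996]. A circuit of size $O(s)$ accepts exactly the pairs $(\mathrm{Enc}(z),\mathrm{Enc}(z'))$ for which some $i$ has $z_i=0$ and $z_i'=1$.

Let $e_i$ be the $i$-th unit vector. The pair $(\mathrm{Enc}(z),\mathrm{Enc}(e_i))$ is accepted if $z_i=0$. If $z_i=1$, it has constant relative distance from every accepted input. Apply (F1), repeating the list if necessary so that there are $N\ge s$ tests.

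The vertices of $H$ are the tests. Each vertex stores the bits of $\mathrm{Enc}(z)$ that it reads. The bits of $\mathrm{Enc}(e_i)$ are built into $\psi^i$. For each proof position, connect the tests that read it by a bounded-degree expander, as in Papadimitriou and Yannakakis [1991]. A vertex is satisfied if there are values for its proof positions that pass its test and equal the bits on all corresponding incident edges.

If $z_i=0$, a valid proof satisfies every vertex. Suppose $z_i=1$ and some edge assignment fails $W$ vertices. Give each satisfied vertex its witnessing values, and give the other vertices arbitrary values. At most $\Delta_0W$ edges join different values of the same proof position. By expansion, at most $CW$ vertices hold a value that differs from the majority value of its position. The majority proof therefore fails at most $(C+1)W$ tests, so $W\ge cN$. ∎

We next place $H$ inside an arbitrary graph. The lemma is a variant of the expander embeddings of Chuzhoy [2012], and its last step is the local lemma argument of Leighton *et al.* [1998].

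**Lemma B.2.** *Let $u=|U|\ge2$ and $\alpha=\alpha(U)$. There is $\Lambda=\mathrm{pl}(u)$ with the following property. Let $H$ be loopless, with degree at most $\Delta_0$ and $1\le N\le\alpha u/\Lambda$ vertices. Then there are disjoint sets $M_v\subseteq U$, $v\in V(H)$, each of size at least $\lceil1/\alpha\rceil$. For every choice of $t_v\in M_v$, the edges $vv'$ of $H$ can be routed as paths from $t_v$ to $t_{v'}$ in $G[U]$ with congestion at most $31\Delta_0$.*

*Proof.* A tree of degree at most $\Delta$ with at least $k$ marked vertices splits into subtrees that each have between $k$ and $(\Delta+1)k$ marks. To see this, repeatedly remove a lowest rooted subtree with at least $k$ marks, and attach the final remainder to the last subtree removed. We apply this twice to a spanning tree of $G[U]$.

*Step 1: cells.* Mark all vertices and take $k=\lceil1/\alpha\rceil$. Call the resulting subtrees *cells*, and choose one *terminal* in each. There are at least $c\alpha u$ terminals.

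Every matching of terminals has a unit flow with congestion $C\log(2u)$. Indeed, each terminal first spreads its unit evenly over its cell, with congestion one. Each vertex then holds at most $\alpha$ units, which it spreads uniformly over $U$ using (F2). By (F3), a fraction $1/\Lambda_0$ of any such matching can be routed with congestion $14$, where $\Lambda_0=\mathrm{pl}(u)$.

*Step 2: an expander on clusters.* Put $\ell=\log_2(2u)$, $\rho=\lceil48\Lambda_0\ell^2\rceil$ and $\Lambda=C\rho^4$ with $C$ large. Mark only the terminals and take $k=2\rho$. This gives $g\ge c\alpha u/\rho$ subtrees, called *clusters*. Since $\alpha u\ge\Lambda$, we have $g\ge\rho$.

Join each pair of clusters independently with probability $\rho/g$. By Chernoff and union bounds, with positive probability the resulting graph has three properties:

- its degree is at most $2\rho$;
- it has at least $\rho g/4$ edges;
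- each set $S$ spans at most $3\rho|S|^2/g+3\ell|S|$ edges.

For the last property, use $\mathbb P(Z\ge x)\le2^{-x}$ for binomial $Z$ and $x\ge6\mathbb EZ$. Represent the edges by disjoint pairs of terminals in the corresponding clusters. Step 1 routes a subgraph $R$ with at least $12g\ell^2$ edges.

Some induced subgraph $R[S]$ has expansion at least $12\ell$. Otherwise we could cut recursively down to singletons, paying less than $12\ell$ edges per vertex on the smaller side. A vertex is on the smaller side at most $\log_2g$ times, so $R$ would have fewer than $12g\ell^2$ edges.

The set $S$ spans at least $6\ell|S|$ edges. The third property then gives $|S|\ge g/\rho\ge c\alpha u/\rho^2$.

*Step 3: routing $H$.* Map the vertices of $H$ independently and uniformly into $S$. Route each edge independently by (F2) in $R[S]$. Such a path visits a given cluster with probability at most $C\rho/|S|$.

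Call it a bad event if two vertices have the same image, or if the paths of two edges without a common endpoint meet. Each bad event has probability at most $C\rho^2/|S|$. It shares random variables with at most $CN$ others. Since $N\le\alpha u/\Lambda$, the Lovász local lemma gives an outcome with no bad event. In this outcome, each cluster is visited by at most $2\Delta_0$ paths.

For each $v$, choose a terminal in its image and let $M_v$ be the cell of that terminal. These cells are distinct. Replace each edge of $R$ by its route in $G[U]$, which causes congestion at most $28\Delta_0$. Connecting the pieces and the chosen terminals inside the clusters adds at most $2\Delta_0$. Extending to $t_v$ inside $M_v$ adds at most $\Delta_0$. Finally, shorten the resulting walks to paths. ∎

**Lemma B.3.** *The graph $G[U]$ stores at least $u/\mathrm{pl}(u)$ bits with gap $\alpha u/\mathrm{pl}(u)$, using $31\Delta_0$ bits per edge.*

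*Proof.* Let $s=\lfloor\alpha u/\Lambda'\rfloor$. Choose $\Lambda'=\mathrm{pl}(u)$ so large that, if $s\ge1$, the graph $H$ of Lemma B.1 meets the size condition of Lemma B.2.

If $s=0$, store one bit at each vertex and let $\psi^i$ test that bit $i$ is zero. This stores $u$ bits with gap $1\ge\alpha u/\Lambda'$.

Otherwise, store $\lceil1/\alpha\rceil$ strings of $s$ bits each, which is at least $u/(2\Lambda')$ bits in total. The $j$-th token of $M_v$ holds the word that $v$ stores for the $j$-th string.

To query bit $i$ of string $j$, let $t_v$ be the $j$-th token of $M_v$ and route $H$ by Lemma B.2. Each path gets its own bit on every edge that it uses. Every token checks that each path through it carries equal bits on both sides. The token $t_v$ also checks $\psi^i_v$ on its stored word and the bits of the paths that end there.

A satisfying assignment of $H$ gives one of $G[U]$. Conversely, suppose $W$ tokens fail. Give each edge of $H$ the first bit on its path. A vertex $v$ can then fail only if $t_v$ fails or one of its paths meets a failed token. Each token lies on at most $31\Delta_0\Delta$ paths, so at most $CW$ vertices of $H$ fail. If the queried bit is one, it follows that $W\ge cN\ge cs$. ∎

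### B.3 Simulating Constraints by a ViT

**Lemma B.4.** *Let $L\ge2$, $d\ge d_0(\Delta)$ and $\epsilon>0$. There are $\kappa=\kappa(\Delta)>0$, shared weights with $w_0=0$, and maps $a\mapsto\mathbf P$ and $\psi\mapsto\mathbf X$ such that every constraint system on $G$ with the word lengths above satisfies*
$$f(\mathbf X)\ge\kappa\epsilon,\qquad \widetilde f(\mathbf X,1)\ge\frac{\kappa\epsilon}m\,\mathrm{viol}(a,\psi).$$
*Moreover, $\widetilde f(\mathbf X,1)=0$ when $\mathrm{viol}(a,\psi)=0$.*

*Proof.* Color the edges greedily with $2\Delta^2$ colors so that two edges of the same color neither share an endpoint nor are joined by an edge. A *slot* is a pair consisting of a color and a bit position. Let $\mathcal J$ be the set of slots. A slot is *active* at $t$ if an edge at $t$ has its color. In that case it is active at exactly one other token of $N[t]$, namely the other endpoint of that edge.

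*Input.* Token $t$ has the following coordinates.

- For each $j\in\mathcal J$, one coordinate equal to $0$ if $j$ is active at $t$, and $-1$ otherwise.
- One extra coordinate $*$, equal to $0$.
- For $k\in[\Delta+1]$ and $j\in\mathcal J$, a flag $\xi_{k,j}$ indicating that $|N[t]|=k$ and $j$ is active.
- For $a'\in\{0,1\}^q$ and $\zeta\in\{0,1\}^{\mathcal J}$, a flag $\eta_{a',\zeta}$ indicating that $\psi_t$ rejects $a'$ together with the active bits of $\zeta$.

A flag is entered as $+1$ if true and $-1$ if false. The matrix $\mathbf W_E$ projects onto these coordinates. The embedding $\mathbf p_t$ holds $\epsilon a_t$ in separate coordinates and is zero elsewhere.

*First block.* Set $\mathbf W_V=0$. For each perturbed input coordinate $\widetilde x$, the MLP writes
$$\tfrac12\big(\sigma(\widetilde x+\epsilon)-\sigma(\widetilde x-\epsilon)\big)$$
into a fresh coordinate. Because $\epsilon\le1/2$, this equals $\epsilon$ if the clean value is $1$, and $0$ if it is $-1$. If the clean value is $0$, the attacker can choose any value in $[0,\epsilon]$.

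After division by $\epsilon$, we therefore have the exact flags in $\{0,1\}$ and numbers $o_{t,j}\in[0,1]$. The attacker controls $o_{t,j}$ on the active slots and on $*$. On inactive slots, $o_{t,j}=0$.

*Second block.* With $\mathbf W_{QK}=0$, attention writes $\epsilon\bar o_{t,j}$ into fresh coordinates, where $\bar o_{t,j}$ is the mean of $o_{s,j}$ over $s\in N[t]$. Write $o_t=(o_{t,j})_{j\in\mathcal J}$ and define the penalty
$$
\begin{aligned}
\pi_t={}&\sum_{j\in\mathcal J\cup\{*\}}\big(\sigma(o_{t,j})-\sigma(2o_{t,j}-1)\big)\\
&+\sum_{k,j,\pm}\sigma\big(\pm(k\bar o_{t,j}-2o_{t,j})-(\Delta+2)(1-\xi_{k,j})\big)\\
&+\sum_{a',\zeta}\sigma\big(\eta_{a',\zeta}-\|a_t-a'\|_1-\|o_t-\zeta\|_1\big).
\end{aligned}
$$
The first line equals $\sum_j\min\{o_{t,j},1-o_{t,j}\}$. The second is the sum of $|o_{s,j}-o_{t,j}|$ over the active slots, where $s$ is the other endpoint of the edge. In particular, $\pi_t\ge0$.

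The $\ell_1$ distance to a fixed Boolean vector is affine on the unit cube. So $\pi_t$ is a fixed linear combination of ReLUs of affine functions, and their number depends only on $\Delta$. By homogeneity, for small $\kappa$ the second MLP can write $2\kappa\epsilon\pi_t$ into a fresh coordinate using weights in $[-1,1]$. Later blocks are set to the identity, and $\mathbf w$ reads this coordinate. Thus
$$f=\frac{2\kappa\epsilon}m\sum_t\pi_t .$$

*Verification.* On the clean input, $o_{t,*}=1/2$, so $\pi_t\ge1/2$. If $\mathrm{viol}=0$, the attacker enters a satisfying assignment and sets $o_{t,*}=0$. Then every $\pi_t$ vanishes.

Now take any attack. Define each edge word by rounding the values at one endpoint. Suppose $\pi_t<1/2$, and let $\zeta$ be the rounding of $o_t$. The first line gives $\|o_t-\zeta\|_1<1/2$. The first two lines together give $|o_{s,j}-\zeta_j|<1/2$ on each active slot. Hence $\zeta$ agrees with the edge words at $t$.

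If $\psi_t$ rejected these words, the third line would exceed $1/2$. So every failed token has $\pi_t\ge1/2$, and $\sum_t\pi_t\ge\mathrm{viol}/2$. ∎

### B.4 Proof of Lemma 4.3

Store the same $k'$ bits in every $U_j$ by Lemma B.3, and impose no other constraints. The sets are disjoint, so their gaps add. Apply Lemma B.4. Since $\sum_j\alpha(U_j)|U_j|\le\Delta m$, enlarging $\mathrm{pl}(K)$ ensures $\tau\le\min\{1,\kappa\epsilon\}$. ∎

### B.5 Proof of the Lower Bound in Theorem 4.4

Proposition 4.1 gives the term $1/\sqrt n$, so assume $\epsilon\,\mathsf s_G(n)>0$.

Take any sets as in Lemma 4.3 with $k\le n$, and let $\mathcal D$ be uniform on the pairs $(\mathbf X^i,1)$. Given the sample, set $z_i=1$ exactly when $\widehat p_i>1/k'$. The loss $\ell_i$ of $f_z$ on the $i$-th point is $1$ if $z_i=0$, and at most $1-\tau$ otherwise. Hence
$$\widetilde R(f_z)-\widetilde R_n(f_z)=\sum_i\Big(\widehat p_i-\frac1{k'}\Big)(1-\ell_i)\ge\frac\tau2\sum_i\Big|\widehat p_i-\frac1{k'}\Big|.$$
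Use (2) if $k'\ge2$, and Proposition 4.1 if $k'=1$. In both cases,
$$\mathcal E_n(G,\epsilon)\ge\frac{\epsilon}{\mathrm{pl}(K)}\sqrt{\frac kn}\cdot\frac1m\sum_j\alpha(U_j)|U_j|.\tag{4}$$

It remains to find suitable sets. Let $k$ attain $\mathsf s_G(n)$. Starting from $[m]$, recursively split each set $U$ with $|U|>k$ along a cut attaining $\alpha(U)$. This removes at least $m\phi_G(k)$ edges.

The nonzero values of $\alpha(U)$ lie in $[1/m,\Delta]$. So for some $\beta>0$, the splits with $\alpha(U)\in[\beta,2\beta)$ remove at least $m\phi_G(k)/(C\log m)$ edges. Let $U_1,\dots,U_r$ be the inclusion-maximal sets among those so split. They are disjoint, and each has more than $k$ vertices.

A vertex is on the smaller side of at most $\log_2m$ splits. These splits therefore remove at most $2\beta\log_2m\sum_j|U_j|$ edges. It follows that
$$\sum_j\alpha(U_j)|U_j|\ge\frac{m\,\phi_G(k)}{C\log^2m}.$$
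Substitute this into (4) with $K=m$. ∎

## Appendix C: Proof of Theorem 4.7

### C.1 Comparing Attacks on Two Token Lists

Consider full attention, and fix the shared weights and $y$. Choose cubes $Q_0\subseteq\dots\subseteq Q_L$ of radius at most $C$ such that $Q_0$ contains all perturbed initial states and block $l$ maps states in $Q_{l-1}$ into $Q_l$. For a probability measure $\mu$ on $Q_{l-1}$, put
$$\mathsf A_l\mu(\mathbf h)=\int e^{\langle\mathbf h,\mathbf W^l_{QK}\mathbf h'\rangle}(1,\mathbf h')\,d\mu(\mathbf h').$$
By (1), block $l$ maps $\mathbf h$ to $\Gamma_l(\mathbf h,\mathsf A_l\mu(\mathbf h))$, where $\mu$ is the empirical measure of the states. The map $\Gamma_l$ is $C$-Lipschitz on the values that occur.

For a probability measure $\nu$ on $Q_0$, define recursively
$$T_0^\nu=\mathrm{id},\qquad \nu_l=(T_l^\nu)_\#\nu,\qquad T_l^\nu=\Gamma_l\big(T^\nu_{l-1},\,(\mathsf A_l\nu_{l-1})\circ T^\nu_{l-1}\big),$$
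where $\#$ denotes the image measure. The signed output is $\Phi(\nu)=y\int(w_0+\mathbf w^\top T_L^\nu)\,d\nu$.

Let $\mathcal G$ be the set of functions on $Q_L$ whose partial derivatives of orders $0,\dots,d$ are bounded by a large constant $C$. This set is convex and symmetric. It contains the readout $w_0+\mathbf w^\top\mathbf h$. It also contains every coordinate of the integrand of $\mathsf A_l$, as a function of either $\mathbf h$ or $\mathbf h'$, and hence every coordinate of $\mathsf A_l\mu$. Its log covering number at sup-norm scale $\eta$ is at most $C/\eta$ [van der Vaart and Wellner, 1996, Theorem 2.7.1]. Define
$$\mathcal U_\nu=\Big\{\sum_{l=0}^Lg_l\circ T^\nu_l:\ g_l\in\mathcal G\Big\},\qquad\mathcal U=\bigcup_\nu\mathcal U_\nu .$$

We need two facts about these classes.

*Entropy.* A function $u\in\mathcal U$ is determined by at most $C$ members of $\mathcal G$, namely the $g_l$ and the coordinates of the $\mathsf A_l\nu_{l-1}$. By induction on $l$, it is $C$-Lipschitz in them for the sup norm. So $\mathcal U$ also has log covering number at most $C/\eta$. For independent $Z_1,\dots,Z_r$, symmetrization and Dudley's integral give
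$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1r\sum_{t=1}^r\big(u(Z_t)-\mathbb Eu(Z_t)\big)\Big|\le\frac C{\sqrt r}.\tag{5}$$

*Stability.* Let $\xi=\sup_{u\in\mathcal U_\nu}\int u\,d(\mu-\nu)$. Then
$$|\Phi(\mu)-\Phi(\nu)|\le C\xi.\tag{6}$$
To prove this, put $e_l=\|T_l^\mu-T_l^\nu\|_\infty$. Every $g\in\mathcal G$ satisfies $|\int g\,d(\mu_l-\nu_l)|\le Ce_l+\xi$. Applying this to the integrand of $\mathsf A_{l+1}$ gives $e_{l+1}\le C(e_l+\xi)$. Since $e_0=0$, we get $e_L\le C\xi$. Applying it to the readout gives (6).

Let $\mathcal K=\mathbf W_E[-\epsilon,\epsilon]^d$. For a list $A=(\mathbf a_1,\dots,\mathbf a_r)$ of clean initial states, let $F(A)$ be the minimum of $\Phi$ over the empirical measures of $(\mathbf a_t+\boldsymbol\delta_t)_t$ with $\boldsymbol\delta_t\in\mathcal K$. This is the adversarial margin of the network run on $A$. Put
$$u^-(\mathbf a)=\min_{\boldsymbol\delta\in\mathcal K}u(\mathbf a+\boldsymbol\delta),\qquad\Xi(A,A')=\sup_{u\in\mathcal U}\big|\operatorname{avg}_Au^--\operatorname{avg}_{A'}u^-\big|.$$

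**Lemma C.1.** *For lists $A,A'$ of lengths $r,r'$,*
$$|F(A)-F(A')|\le C\,\Xi(A,A')+C/\sqrt{\min\{r,r'\}}.$$

*Proof.* Let $\nu$ be the empirical measure of an optimal attack on $A'$. Every $u\in\mathcal U_\nu$ satisfies
$$\int u\,d\nu\ge\operatorname{avg}_{A'}u^-\ge\operatorname{avg}_Au^--\Xi .$$
With $\pi_1,\dots,\pi_r$ ranging over probability measures on $\mathcal K$, this says
$$\sup_{u\in\mathcal U_\nu}\ \min_{\pi_1,\dots,\pi_r}\Big[\frac1r\sum_t\int u(\mathbf a_t+\boldsymbol\delta)\,d\pi_t(\boldsymbol\delta)-\int u\,d\nu\Big]\le\Xi .$$
The bracket is continuous and affine in each argument. The set $\mathcal U_\nu$ is convex, and the set of tuples $(\pi_t)$ is convex and weakly compact. By the minimax theorem, one tuple works for all $u\in\mathcal U_\nu$.

Draw $\boldsymbol\delta_t\sim\pi_t$ independently. By (5), some outcome has an empirical measure $\mu$ with $\xi\le\Xi+C/\sqrt r$. By (6),
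$$F(A)\le\Phi(\mu)\le F(A')+C\Xi+C/\sqrt r.$$
Exchange the two lists to finish. ∎

### C.2 Full Attention

Let $A$ be the list of all $m$ clean initial states, so that $F(A)=\widetilde f$. Put $J=\lfloor\log_2\min\{m,n\}\rfloor$. Draw a sequence $\omega$ of independent uniform positions in $[m]$. For $0\le j\le J$, let $A_j$ list the states at the first $2^j$ positions. Write $F_j=F(A_j)$ and $F_{J+1}=\widetilde f$.

The map $u\mapsto u^-$ does not increase sup-norm distances, so (5) also holds for the functions $u^-$. Hence $\mathbb E\,\Xi(A,A_j)\le C2^{-j/2}$. By McDiarmid's inequality and Lemma C.1, for every fixed $(\theta,\mathbf X,y)$,
$$\mathbb P_\omega\big(|F_j-\widetilde f|>\beta_j\big)\le\frac1n,\qquad\beta_j=C\sqrt{2^{-j}\log n}.$$

Let $Y_j$ be $F_{j+1}-F_j$ clipped to $[-2\beta_j,2\beta_j]$. Clipping occurs with probability at most $2/n$, and it changes the value by at most $C$. Therefore, for all $(\theta,\mathbf X,y)$,
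$$\Big|\widetilde f-\mathbb E_\omega\Big[F_0+\sum_{j=0}^JY_j\Big]\Big|\le\frac{C\log n}n .$$
By convexity of $\mathfrak R_S$, it suffices to bound each term for a fixed $\omega$.

The function $F_0$ depends on at most $C$ parameters, so its complexity is at most $C\sqrt{\log n/n}$. For $j<J$, the function $Y_j$ is $C$-Lipschitz and depends on at most $C2^j$ parameters. The same holds for $j=J$ when $m\le n$. In these cases Lemma A.1 gives
$$\mathfrak R_S(Y_j)\le C\beta_j\sqrt{2^j\log n/n}\le C\log n/\sqrt n.$$
When $m>n$, we have $|Y_J|\le C\sqrt{\log n/n}$ directly. Summing over $j$ gives $\mathfrak R_n\le C\log^2n/\sqrt n$.

### C.3 General Masks

Let $f^\circ$ be the full-attention network with the same parameters as $f\in\mathcal F_G$. We show that $|f-f^\circ|\le C\lambda_G$ on every perturbed input. We measure lists of states in the root-mean-square norm over tokens.

First apply one block with each mask to the same states. The feature map $\varphi(\mathbf h)=(\mathbf h^{\otimes j}/\sqrt{j!})_{j\ge0}$ satisfies $\langle\varphi(\mathbf h),\varphi(\mathbf h')\rangle=e^{\langle\mathbf h,\mathbf h'\rangle}$. Put $\Psi_s=\varphi(\mathbf W_{QK}\mathbf h_s)\otimes(1,\mathbf h_s)$, which has norm at most $C$. The two versions of (1) at token $t$ differ by at most $C\|((\mathbf A_G-\mathbf J)\Psi)_t\|$. Hence the two block outputs differ by at most $C\lambda_G$ in root mean square.

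By (1), a full-attention block is $C$-Lipschitz in this norm. Induction over the blocks now gives $|f-f^\circ|\le C\lambda_G$.

It follows that $\widetilde f-\widetilde f^\circ$ is bounded by $C\lambda_G$, and so is its complexity. This suffices if $\lambda_G\le n^{-1/2}$. Otherwise, the difference is $C$-Lipschitz in at most $Cm$ parameters, and Lemma A.1 also bounds its complexity by $C\lambda_G\sqrt{m\log n/n}$. Add the bound for $\widetilde f^\circ$ from Section C.2. The last assertion of the theorem follows from Lemma 3.2 and Proposition 4.1. ∎

## Appendix D: Proofs of the Corollaries

**Proof of Corollary 5.1.** Planar graphs of bounded degree satisfy $\phi_G(k)\le C/\sqrt k$ [Lipton and Tarjan, 1980]. So $\mathsf s_G(n)\le C$, and Proposition 4.1 gives the matching lower bound.

For a window mask, cut the grid into boxes of side at most $\lfloor k^{1/D}\rfloor$. This shows $\phi_G(k)\le Ck^{-1/D}$. Also $\phi_G(k)=0$ for $k\ge m$. Thus $\mathsf s_G(n)\le C$ for $D\le2$, and $\mathsf s_G(n)\le C\min\{m,n\}^{1/2-1/D}$ for $D\ge3$.

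For the lower bound, put $b=\lfloor\min\{m,n\}^{1/D}\rfloor$. If $D\le2$ or $b=1$, Proposition 4.1 suffices. Otherwise take $\lfloor r/b\rfloor^D$ disjoint cubes of side $b$, which cover at least $2^{-D}m$ tokens.

Each cube has expansion at least $2/b$. Indeed, route all ordered pairs of its vertices one coordinate at a time. Each edge carries at most $b^{D+1}/2$ paths, while at least $|S|b^D$ paths cross a cut with smaller side $S$. Now (4) with $k=K=b^D$ gives
$$\mathcal E_n\ge\frac{\epsilon\,b^{D/2-1}}{\mathrm{pl}(n)\sqrt n}.$$

For an expander, any partition into sets of size at most $m/2$ cuts at least $\alpha_0m/2$ edges. So $\mathsf s_G(n)$ has order $\sqrt{\min\{m,n\}}$, and Theorem 4.4 applies. ∎

**Proof of Corollary 5.2.** Apply Lemma 4.3 with $U_1=[m]$ and $k=K=m$. This gives $k'\ge m/\mathrm{pl}(m)$ and $\tau\ge\epsilon/\mathrm{pl}(m)$. Let $\mathcal D$ be uniform on the pairs $(\mathbf X^i,1)$, put $\tau_0=\tau/2$, and change the output bias to $w_0=-\tau_0$. Every $f_z$ still has clean error zero.

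The all-ones string proves the first claim. For the second, let $n\le k'/2$ and let $z$ be the indicator of the sampled points. The adversarial margin is at least $\tau_0$ on these points. It equals $-\tau_0$ on the others, which have total probability at least $1/2$.

For the last assertion, let $G$ be the simple graph underlying $H$ in Lemma B.1, so that $m=N$. It stores $s\ge m/\mathrm{pl}(m)$ bits with gap $cm$, using at most $\Delta_0$ bits per edge. Lemma B.4 gives the conclusion of Lemma 4.3 with $\tau=c\epsilon$, and the same argument applies. ∎
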